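# A conditional quadratic barrier to scaling provable adversarial defenses

Claude

*Autonomous unpublished manuscript*

## Abstract

The dual-network bound of Wong, Schmidt, Metzen and Kolter can be estimated cheaply with random projections, but computing it exactly takes time quadratic in the network size $N$. We show that this cost is unavoidable in the worst case, unless exhaustive search for satisfiability can be beaten by an exponential factor. For their ReLU and hardtanh dual layers, and for CROWN, we need this assumption only for general Boolean circuits. For their linear ReLU layer alone, we need it for CNF formulas with polynomially many clauses. First, no sound verifier running in time $N^{2-\delta}$ certifies everything the dual bound certifies, even at a polynomially smaller radius. Second, under the nonuniform form of the assumption, changing the model does not help. On certain ten-class tasks the dual bound has 0% robust error at radius $\epsilon$, while *every* provable defense of circuit size $N^{2-\delta}$ and vanishing failure probability has error at least $90\%-o(1)$ at radius $0.51\epsilon$. At radius $0.5\epsilon$, near-linear cost suffices on these tasks. Third, under the CNF assumption, matching the projections at relative accuracy $\eta=N^{-\omega}$, for $0<\omega\le1$, takes essentially $N/\eta$ time.

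## 1 Introduction

Bound propagation proves that a classifier is robust by replacing each activation with linear bounds [Wong and Kolter, 2018; Weng et al., 2018; Zhang et al., 2018]. These bounds require an interval for every hidden unit, and each interval costs a pass through the network, so the total cost is quadratic. Wong et al. [2018] reduce it to linear during training by estimating the intervals with Cauchy projections. For exact certificates at test time, they return to the quadratic computation. Could a better algorithm remove that cost without giving up any certificates?

In this paper, we give evidence that it cannot. We construct networks whose *dual* evaluates a Boolean circuit. Different units start the evaluation from different inputs, so computing all the intervals carries out an exhaustive search over nearly $N^2$ candidates. If the search finds nothing, the input is certified. If it finds a solution, there is an actual adversarial example very close to the input, which every sound method must respect.

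Assuming that exhaustive search is essentially optimal, this yields three lower bounds: for verifying a given network, for defending a given task with any model, and for replacing the projections with a high-precision estimator. The constructions and reductions are unconditional. They are worst-case statements about designed networks, and we make no claim about networks trained on natural images.

## 2 Background and related work

Three kinds of limitation on certified robustness are relevant here. First, exact verification is NP-hard [Katz et al., 2017], and there are hardness results for approximation [Weng et al., 2018] and for parameterized variants [Froese et al., 2025]. These do not address the cost of the certificates that polynomial-time methods already find.

Second, particular methods have known limits. Salman et al. [2019] study the precision of layerwise convex relaxations, and Mirman et al. [2022] that of interval arithmetic. Blum et al. [2020] limit randomized smoothing, and Mangal et al. [2023] show that the cascades of Wong et al. [2018] are unsound. Our lower bounds restrict only the cost of a method.

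Third, there are general reductions. Degwekar et al. [2019] use cryptography to build tasks with no efficient robust classifier, whereas our tasks have a robust classifier of near-linear cost. Tramèr [2022] relates detection at radius $\epsilon$ to inefficient classification at radius $\epsilon/2$, and our factor of two comes from the same geometry of overlapping balls. In numerical analysis, Demmel et al. [2001] show that guaranteed condition estimation is as hard as testing whether a matrix product is zero.

We borrow three ideas from complexity theory. Our treatment of linear dual layers uses the reduction of Williams [2005] from CNF satisfiability to orthogonal vectors. Basing quadratic hardness on classes richer than CNF follows Abboud et al. [2016]. Our hard distribution comes from the minimax proof of the hard-core lemma [Impagliazzo, 1995].

**Contributions** To our knowledge, these are the first superlinear time lower bounds, conditional or otherwise, for matching bound propagation. The new ingredients are 1) a simulation of arbitrary circuits by a backward pass, in which a failed certificate implies an adversarial example; 2) a transfer of this simulation to the dual layers of Wong et al. [2018]; and 3) an input encoding under which both outcomes are certified, which extends the lower bound from verifiers to defenses.

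## 3 Limits on scaling provably robust networks

### 3.1 Evaluating circuits with dual networks

**The dual bound** A network has $k$ layers of scalar units, with arbitrary skip connections. Each unit applies the identity, the ReLU $[z]_+$, or hardtanh to a pre-activation $z$, which is affine in the inputs and earlier layers. The *size* $N$ counts inputs, units and nonzero weights. Let $\mathcal B_\epsilon(x)$ denote the closed $\ell_\infty$ ball.

Given an interval $[\ell,u]$ for $z$, a dual layer supplies lines $L(z)$ and $U(z)$ below and above the activation. If the interval lies in one affine piece of the activation, the unit is *stable* and both lines equal that piece. The unstable cases we need are these.

- For a ReLU, $U(z)=\lambda(z-\ell)$ with $\lambda=u/(u-\ell)$, and $L(z)=\alpha z$. The *linear* layer of Wong et al. [2018] takes $\alpha=\lambda$. CROWN [Zhang et al., 2018] takes $\alpha=0$ if $u<-\ell$, and $\alpha=1$ otherwise.
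- For a hardtanh with $\ell<-1$ and $u>1$, the line $U$ passes through $(\ell,-1)$ and $(1,1)$, and $L$ passes through $(-1,-1)$ and $(u,1)$ [Wong et al., 2018, Appendix B.4].

To bound an affine expression $E$ from above, the *backward pass* eliminates the layers from last to first. It replaces a unit by $U(z)$ if its current coefficient is positive and by $L(z)$ otherwise, and finally maximizes over the input set. Call the result $\overline E$, and let $\underline E=-\overline{(-E)}$. The intervals $[\ell,u]=[\underline z,\overline z]$ are computed in the same way, so the whole *dual bound* takes $O(N^2)$ arithmetic operations.

Our main tool makes this pass evaluate a monotone circuit, meaning one made of AND and OR gates with two distinct predecessors each. We assume that the output is a gate and that every node has a path to it. For a set $S$ of leaves, $G(S)$ denotes the output when exactly those leaves are true.

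**Lemma 1.** *Let $G$ be a monotone circuit with $W$ nodes and depth $D$, and let $\gamma=(5W)^{-D}$. There is a ReLU network of size $O(W)$ and depth $O(D)$, with inputs $y$ in a unit cube, a distinguished input $y_*$, and an output $p_i$ for each leaf $i$, such that for every set $S$ of leaves the expression*
$$T_S=y_*-\gamma^{-1}\sum_{i\in S}p_i$$
*satisfies the following.*

1. *If $G(S)=1$, then CROWN computes $\overline{T_S}=0$.*
2. *If $G(S)=0$, then $T_S=1$ at some Boolean input $y$.*

*CROWN computes the interval $[-2,1]$ at every ReLU and $[0,1]$ for every $p_i$. All $p_i$ vanish at $y=0$.*

The network is wired in the direction opposite to $G$, so its dual runs in the direction of $G$. The proof is in Appendix A.

**Encoding satisfiability** We consider three settings. An *instance* has $2n$ variables and size $m\ge n$.

| Setting | Activations | Dual layers | Instances |
|---|---|---|---|
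| Hardtanh | ReLU, hardtanh | Wong et al. [2018] | circuits with at most $m$ gates |
| CROWN | ReLU | Zhang et al. [2018] | circuits with at most $m$ gates |
| Linear | ReLU | Wong et al. [2018] | CNF formulas with $m$ clauses |

**Theorem 1.** *Fix a setting, integers $n\le m$, and a power of two $\tau\le1/4$. There is a scalar network $f$, and for each instance $\Phi$ an input $x_\Phi$ with $f(x_\Phi)>0$, such that:*

*(a) If $\Phi$ is unsatisfiable, the dual bound proves $f\ge1/4$ on $\mathcal B_1(x_\Phi)$.*

*(b) If $\Phi$ is satisfiable, there is an $x'_\Phi$ with $\|x'_\Phi-x_\Phi\|_\infty=1+3\tau$ for which the dual bound proves $f\le-1/4$ on $\mathcal B_1(x'_\Phi)$.*

*The network does not depend on $\Phi$. It has size $2^n\le N\le2^n\mathrm{poly}(m)$, depth $\mathrm{poly}(m)$, and rational weights of $\mathrm{poly}(m,\log(1/\tau))$ bits. It can be built in time $2^n\mathrm{poly}(m,\log(1/\tau))$, and $x_\Phi$ can be computed from $\Phi$ within the same time and circuit size. In the linear setting the depth is constant.*

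We prove Theorem 1 in Appendix B, and its consequences below in Appendix C.

### 3.2 Lower bounds for verifiers

**Definition 1.** The *search hypothesis* for a class of instances states that for every $\delta>0$ there is a $c$ such that no randomized algorithm decides satisfiability of instances with $2n$ variables and size $n^c$ in time $O(2^{(2-\delta)n})$. The *nonuniform* hypothesis rules out Boolean circuits of that size.

For general circuits, this is a very weak relative of the Strong Exponential Time Hypothesis; see Lampis [2024]. We do not assume that hypothesis itself. It concerns clauses of bounded width, and is contradicted by the recently announced refutation of ETH [OpenAI, 2026]. To our knowledge, Definition 1 remains open both for general circuits and for CNF formulas of unrestricted width.

**Corollary 1.** *Fix a setting, $\delta\in(0,1)$ and $q>0$. Suppose a randomized algorithm runs in time $N^{2-\delta}\mathrm{poly}(k,b)$ on networks of size $N$ and depth $k$ with $b$-bit numbers, and that it*

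- *accepts with probability at least $2/3$ if the dual bound proves $f>0$ on $\mathcal B_1(x)$;*
- *accepts with probability at most $1/3$ if $f$ is negative somewhere on $\mathcal B_{N^{-q}}(x)$.*

*Then satisfiability of the corresponding instances can be decided in randomized time $2^{(2-\delta)n}\mathrm{poly}(m)$, and their search hypothesis is false.*

The algorithm need not compute a dual bound. The corollary covers every sound verifier that is at least as strong, such as the layerwise linear program.

### 3.3 Lower bounds for arbitrary defenses

One might respond to Corollary 1 by training a different model that is easier to verify. We therefore allow any model and any amount of training, and charge only for certification.

**Definition 2.** A *provable defense* with radius $\epsilon$ and failure probability $\zeta$ consists of an arbitrary classifier $h$ and a randomized Boolean circuit $\mathcal A$ that outputs a label or abstains. Whenever $h$ is not identically $j$ on $\mathcal B_\epsilon(x)$, we require $\Pr[\mathcal A(x)=j]\le\zeta$. Its *cost* is the size of $\mathcal A$. Its *certified accuracy* on a random example $(X,Y)$ is $\Pr[\mathcal A(X)=Y]$.

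This includes finite-precision implementations of interval bounds, Lipschitz networks and randomized smoothing.

**Theorem 2.** *Fix a setting and assume its nonuniform search hypothesis. Let $K\ge2$, $\delta\in(0,1)$ and $\epsilon>1/2$. For infinitely many $N$, there are a $K$-class network of size $N$ and polylogarithmic depth, and a distribution of labeled examples, such that:*

1. *The dual bound certifies the correct label of every example at radius $1$.*
2. *Every provable defense with radius $\epsilon$, failure probability $\zeta$ and cost at most $N^{2-\delta}$ has certified accuracy at most $1/K+\zeta+N^{-\delta/4}$.*
3. *Some defense with radius $1/2$, failure probability $0$ and cost $N^{1+o(1)}$ has certified accuracy $1$.*

The classes are balanced, so a constant classifier already achieves $1/K$. Above half the radius, subquadratic defenses gain essentially nothing over it.

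### 3.4 The cost of accurate estimation

In the linear setting, the half-width of each interval is a sum of $\ell_1$ norms, and these are what the projections estimate. Say that a certificate has *tolerance* $\eta$ if it still holds whenever each interval, as it is computed, is widened about its center by an arbitrary factor in $[1,1+\eta]$. At constant depth, Cauchy projections drawn afresh for each layer find such certificates with high probability in $\tilde O(N/\eta^2)$ operations [Li et al., 2007; Wong et al., 2018]. A polynomial dependence on $1/\eta$ is necessary.

**Theorem 3.** *Assume the search hypothesis for CNF formulas, and let $0<\delta<\omega\le1$. On constant-depth ReLU networks with $O(\log N)$-bit weights, no randomized algorithm running in time $O(N^{1+\omega-\delta})$ distinguishes the following cases with probability $2/3$:*

- *the linear dual bound proves $f>0$ on $\mathcal B_1(x)$ with tolerance $N^{-\omega}$;*
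- *$f$ is negative somewhere on $\mathcal B_1(x)$.*

## 4 Conclusion

The passes of a dual network can carry out an exhaustive search. If that search cannot be accelerated, then some certificates require nearly quadratic time, and on some tasks no choice of model avoids the cost. Several questions remain. The exponent of $1/\eta$ lies between one and two. The distribution in Theorem 2 comes from a minimax argument, and we do not know how to sample it efficiently. Finally, the factor of two is exact for our tasks, but other tasks may force a larger loss in radius.

## A Proof of Lemma 1

**Construction** Each gate $g$ has an input $y_g\in[0,1]$ and sends a message to each of its two predecessors. For the output gate, let $p_g=y_*$. For any other node, including a leaf, let $p_g$ be the average of the messages it receives. At each gate, define
$$t_g=\tfrac79y_g+\tfrac29p_g,\qquad s_g=1-[1-3t_g]_+ .$$
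An OR gate sends $s_g$ to both predecessors. An AND gate computes $r_g=[3s_g-2]_+$, and sends $r_g$ to its first predecessor and $s_g-r_g$ to its second. All these values lie in $[0,1]$ and vanish at $y=0$.

**The backward pass at one gate** Suppose the ReLUs of $g$ have interval $[-2,1]$. Their CROWN lines are $0$ and $(z+2)/3$, so the pass uses exactly the inequalities
$$t_g\le s_g\le1,\qquad 0\le r_g\le s_g. \tag{1}$$
Consider a lower bound in which the two messages have coefficients $\nu,\nu'\ge0$. An OR gate contributes $(\nu+\nu')s_g$. An AND gate contributes $\nu's_g+(\nu-\nu')r_g$, which the pass replaces by $\min(\nu,\nu')s_g$. It then replaces $s_g$ by $t_g$. No constant term appears, $y_g$ receives a nonnegative coefficient, and $p_g$ receives
$$\pi_g=\tfrac29(\nu+\nu')\ \text{ for OR},\qquad \pi_g=\tfrac29\min(\nu,\nu')\ \text{ for AND}. \tag{2}$$

**The intervals** We use induction, starting at the output gate and treating each node after its successors. By the preceding paragraph, the lower pass for $p_g$ ends with a nonnegative combination of inputs, so $\underline{p_g}=0$.

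In the upper pass, the messages averaged in $p_g$ come from distinct gates $h$. By (1), each is replaced by $s_h$ and then by $1$, and nothing propagates further. Hence $\overline{p_g}=1$. This also holds at the output gate.

Since $y_g$ does not occur in these passes, $t_g$ has interval $[0,1]$, and $1-3t_g$ has interval $[-2,1]$. It follows that $s_g$ has interval $[0,1]$, and $3s_g-2$ has interval $[-2,1]$. This completes the induction.

**Part 1** Run the lower pass on $\sum_{i\in S}p_i$, so that $\pi_i=1$ at true leaves and $\pi_i=0$ at the others. A message to node $g$ receives coefficient at least $\pi_g/W$. By (2) and induction on height, every true node of height $j$ has $\pi_g\ge(5W)^{-j}$. If $G(S)=1$, then $y_*$ receives coefficient at least $\gamma$. The upper pass for $T_S$ therefore ends with a nonpositive combination of inputs, whose maximum is $0$.

**Part 2** Suppose $G(S)=0$. Set $y_*=1$. Set $y_g=1$ if $g$ is an AND gate whose first predecessor is false, and $y_g=0$ otherwise. We show, by induction from the output, that $p_g=0$ at every true node. Let $h$ be a successor of a true node $g$.

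- If $h$ is true, then $p_h=y_h=0$, so its messages vanish.
- If $h$ is false and $g$ is its second predecessor, then $h$ is an AND gate with $y_h=1$. Thus $s_h=r_h=1$, and $g$ receives $0$.
- If $h$ is false and $g$ is its first predecessor, then $h$ is an AND gate with $y_h=0$. Thus $s_h\le2/3$, and $g$ receives $r_h=0$.

In particular $p_i=0$ for all $i\in S$, so $T_S=1$. ∎

## B Proof of Theorem 1

### B.1 Common structure

Let $P=1/\tau\ge4$. Each input coordinate enters the network only through
$$\mathrm{bit}(x)=[Px-1]_+-[Px-2]_+ .$$
The input $x_\Phi$ has *data coordinates* equal to $\pm5$, which encode bits, and *free coordinates* equal to $0$. On $\mathcal B_1(x_\Phi)$, the units reading data coordinates are stable, so every pass treats data bits as constants.

To multiply a value $v$ by a data bit $d$, we use
$$\mathrm{sel}(d,v)=[v+M(2d-1)]_+-Md.$$
If the interval of $v$ lies in $(-M,M)$, this unit is stable, and the expression equals $dv$ both in the network and in every pass.

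Each construction has one expression $T_a$ for every assignment $a$ to the first group of variables, and outputs
$$f=\tfrac14-\sum_a[T_a-\tfrac12]_+ . \tag{3}$$
All $T_a$ vanish at $x_\Phi$, so $f(x_\Phi)=1/4$. For part (a), it suffices to show $\overline{T_a}<1/2$ for all $a$.

For part (b), it suffices to find Boolean values of the free bits that make some $T_a=1$. Indeed, obtain $x'_\Phi$ by setting the free coordinates to $\pm(1+3\tau)$ accordingly. On $\mathcal B_1(x'_\Phi)$, every coordinate keeps its sign and has magnitude at least $3\tau$. The first layer is then stable and every bit is constant. By induction, each later ReLU or hardtanh has a one-point interval and is stable. The dual bound is therefore exact, and it gives $f\le-1/4$.

### B.2 CROWN

The data bits are a description of the circuit $\Phi$. Using one copy of a universal circuit for each $b$, build a circuit for
$$(\Phi,a)\longmapsto\bigwedge_{b\in\{0,1\}^n}\neg\Phi(a,b),\qquad a\in\{0,1\}^n .$$
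Propagate constants, and push negations to the leaves by computing both polarities of each gate. Bypass gates with equal predecessors and delete unused nodes. This gives a monotone circuit $G$ of size $2^n\mathrm{poly}(m)$ and depth $\mathrm{poly}(m)$, whose leaves are literals of $a$ and of the data bits.

Apply Lemma 1, and supply each of its inputs from a separate free coordinate $x$ through
$$w=[3\,\mathrm{bit}(x)-2]_+,\qquad y=1-[1-w]_+ . \tag{4}$$
If $\mathrm{bit}(x)$ is Boolean, then $y=\mathrm{bit}(x)$. Let $T_a=T_S$, where $S$ is the set of literals true under $(\Phi,a)$. The literals of $a$ are wired into $T_a$ directly, and those of the data are selected by $\mathrm{sel}$ with $M=2$. Each $T_a$ needs $\mathrm{poly}(m)$ weights.

Call the ReLUs of Lemma 1 and the two displayed in (4) *marked*. We analyze the bound that uses $\alpha=0$ at marked units. For later use, we allow either the CROWN layer or the linear layer inside $\mathrm{bit}$. For $x\in[-1,1]$, substituting their lines gives the respective intervals
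$$[2-P,\ P-1]\qquad\text{and}\qquad\Big[\frac{1-P^2}{2P},\ \frac P2+1-\frac2P\Big]$$
for $\mathrm{bit}(x)$. Both contain $[-1,2]$. So the pre-activation of $w$ has lower bound at most $-5$ and some upper bound $u_0\ge4$. Then $w$ has interval $[0,u_0]$, and $1-w$ has interval $[1-u_0,1]$.

An upper pass consequently replaces $y$ by $1$. A lower pass replaces it by $w/u_0$ and then by $0$. Thus $y$ behaves in every pass as an independent input in $[0,1]$, and Lemma 1 applies.

If $\Phi$ is unsatisfiable, part 1 gives $\overline{T_a}=0$ for all $a$. If it is satisfiable, part 2 gives Boolean free bits with $T_a=1$ for some $a$.

Finally, under CROWN the marked intervals are $[4-3P,3P-5]$, $[1-u_0,1]$ and $[-2,1]$. Each has $u<-\ell$, so CROWN does choose $\alpha=0$. ∎

### B.3 Hardtanh

Take the analysis of B.2, with the linear layer inside $\mathrm{bit}$, as the *reference*. Each marked unit has an explicit reference interval $[\ell,u]\supseteq[-1,1]$ that does not depend on $\Phi$.

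**Replacing one unit** Let $0<\kappa\le1/2$ and $c=-\ell-\kappa$. Replace the unit using the identity
$$[z]_+=z+\frac c2\Big(1+\mathrm{hardtanh}\Big(-\frac{2z}c-1\Big)\Big)+[-z-c]_+ . \tag{5}$$
The middle term is $-z$ clipped to $[0,c]$, so (5) holds for all real $z$. The network computes the same function as before, and part (b) follows from B.1.

Suppose the newly computed bounds $\ell',u'$ on $z$ are within $\kappa/2$ of $\ell,u$. Then $u'\ge3/4$ and $-\ell'-c\in[\kappa/2,3\kappa/2]$. The interval of the hardtanh therefore contains $[-1,1]$ in its interior. The last ReLU is unstable, with slope $\lambda'=(-\ell'-c)/(u'-\ell')\le\kappa$. The three summands of (5) receive the same coefficient in any pass, so together they act as a dual layer with lines
$$U'(z)=z+\Big(\frac c{c+u'}+\lambda'\Big)(u'-z),\qquad L'(z)=z+\frac c{\ell'}z-\lambda'(z+c).$$
The reference lines are $U(z)=z+\frac{-\ell}{u-\ell}(u-z)$ and $L(z)=0$.

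The function $(v,v')\mapsto v/(v+v')$ has partial derivatives of magnitude at most $1$ when $v,v'\ge1/2$. Hence the upper slopes differ by at most $5\kappa/2$. Also $0\le1+c/\ell'\le2\kappa$, so the slope of $L'$ has magnitude at most $2\kappa$. For any $C\ge1+\max(-\ell,u)$, it follows that
$$\text{all slopes and intercepts change by at most }4C\kappa. \tag{6}$$

**Propagation of errors** Let $k$ be the depth of the reference network. Choose an integer $C$ such that $C-1$ bounds the magnitudes of all inputs in $\mathcal B_1(x_\Phi)$, all marked interval endpoints, and all reference slopes and intercepts, as well as the sum of absolute weights and bias of each pre-activation. We can choose $C$ independently of $\Phi$, with $\mathrm{poly}(m,\log P)$ bits.

Measure an affine expression by the $\ell_1$ norm of its coefficients, including the constant. Eliminating a unit with coefficient $\nu$ produces $[\nu]_+U(z)-[-\nu]_+L(z)$. Eliminating a layer is therefore a $2C^2$-Lipschitz map that fixes zero.

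This remains true if slopes and intercepts change by at most $\xi\le1$. Such a change alters the image of an expression $E$ by at most $2C\xi\|E\|_1$. A pre-activation has norm at most $C$, and the final maximization is $C$-Lipschitz. Telescoping over the layers, each computed bound changes by at most $\Lambda\xi$, where $\Lambda=kC(2C^2)^k$.

**Choice of parameters** In layer $i$, use $\kappa_i=(8C\Lambda)^{i-k-1}$. These numbers have $\mathrm{poly}(m,\log P)$ bits and satisfy $\kappa_i\le1/(8C)$.

Let $\Phi$ be unsatisfiable. We claim that in layer $i$, the bounds change by at most $\kappa_i/2$ and the lines by at most $4C\kappa_i$. The first layer is unchanged. If the claim holds before layer $i$, then the bounds in that layer change by at most $4C\Lambda\kappa_{i-1}=\kappa_i/2$. At marked units, (6) now applies. The other ReLUs after the first layer are those in $\mathrm{sel}$ and in (3). They are stable in the reference with margin at least $1/2$, so they keep their lines.

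This proves the claim. In particular, the ReLUs in (3) remain inactive, which gives part (a). ∎

### B.4 Linear dual layers

We prove a more general statement for use in Theorem 3. Split the variables into groups of sizes $n_1\ge n_2$, and let $Q=2^{n_2}$. We construct a constant-depth network of size $\Theta(2^{n_1}m)$ for which part (b) holds, and part (a) holds with tolerance
$$\eta=\frac1{200\,mPQ}. \tag{7}$$
Theorem 1 is the case $n_1=n_2=n$.

**Construction** For assignments $a$ and $b$ to the two groups, let the data bits $A_{aj}$ and $A'_{bj}$ indicate that the partial assignment does not satisfy clause $j$. Then $V_{ab}=\sum_jA_{aj}A'_{bj}$ counts the clauses violated by $(a,b)$. Give each $b$ two free coordinates $x_b,\tilde x_b$. With $M=200PQ$, define
$$v_b=\mathrm{bit}(x_b)-\mathrm{bit}(\tilde x_b),\qquad y_b=[v_b]_++[-v_b]_+,$$
$$S_0=\sum_by_b,\qquad S_j=\sum_b\mathrm{sel}(A'_{bj},y_b),\qquad T_a=S_0-\sum_{j=1}^m\mathrm{sel}(A_{aj},S_j).$$
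Then
$$T_a=\sum_b(1-V_{ab})\,y_b. \tag{8}$$
If $(a,b)$ satisfies $\Phi$, set $\mathrm{bit}(x_b)=1$ and all other free bits to zero. This gives $T_a=1$, and hence part (b).

**Affine forms** The two lines of the linear layer are parallel. The dual bound therefore amounts to replacing each unstable ReLU by $\lambda z+e$, with a new variable $e\in[0,-\lambda\ell]$. Every quantity becomes an affine form on a box, and its interval before widening is the range of that form.

Call the largest absolute value of a form its *magnitude*. Widening an interval at most doubles its largest absolute value, and the form of an unstable ReLU ranges within the widened interval of its pre-activation. The first-layer pre-activations of free coordinates have magnitude at most $2P$. So $v_b$ has magnitude at most $16P$, and $y_b$ at most $64P$. The selectors in $S_j$ are thus stable, and $S_j$ has magnitude at most $64PQ$. The selectors in $T_a$ are then stable too. The units reading data also stay stable under widening, so (8) holds as an identity of forms.

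**The form of $y_b$ is almost nonnegative** If an unstable ReLU has an interval with center $c$ and half-width $\rho$, its form has center $(c+\rho)^2/(4\rho)$. The derivative of this expression in $\rho$ lies in $[0,1/4]$.

Corresponding units of $\mathrm{bit}(x_b)$ and $\mathrm{bit}(\tilde x_b)$ have the same $c$, and their half-widths lie in $[P,(1+\eta)P]$. Hence the form of $v_b$ has center $c_b$ with $|c_b|\le\eta P/2$. Its range contains the true values $\pm1$, so its half-width $\rho_b$ exceeds $|c_b|$.

The slopes used for $[v_b]_+$ and $[-v_b]_+$ are $\frac12(1+c_b/\rho')$ and $\frac12(1-c_b/\rho'')$, for some $\rho',\rho''\ge\rho_b$. They differ by at most $|c_b|/\rho_b$. Both new variables are nonnegative, so the form of $y_b$ is everywhere at least
$$-\frac{|c_b|}{\rho_b}\cdot2\rho_b\ \ge\ -\eta P .$$

**Part (a)** If $\Phi$ is unsatisfiable, every coefficient in (8) lies in $[-m,0]$. The form of $T_a$ is thus at most $\eta mPQ$, and its half-width is at most $64mPQ$. After widening, its upper bound is at most $65\eta mPQ<1/2$. The form of $f$ is the constant $1/4$. ∎

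## C Proofs of the lower bounds

### C.1 Proof of Corollary 1

The size bound in Theorem 1 does not involve $\tau$, so we can choose $3\tau\le N^{-q}$ with $\log(1/\tau)=O(n+\log m)$. Given $\Phi$, run the algorithm on $(f,x_\Phi)$.

If $\Phi$ is unsatisfiable, the first condition holds by (a). If it is satisfiable, then $\mathcal B_{3\tau}(x_\Phi)$ meets $\mathcal B_1(x'_\Phi)$, and the second condition holds by (b). The total time is $2^{(2-\delta)n}\mathrm{poly}(m)$. ∎

### C.2 Proof of Theorem 2

Fix a power of two $\tau\le1/4$ with $1+3\tau\le2\epsilon$. Let $m=n^c$, where $c\ge1$ is given by the nonuniform hypothesis for $\delta/4$. The network has $K-1$ input blocks, and its logits are
$$F_j\big(x^{(1)},\dots,x^{(K-1)}\big)=-\sum_{i\le j}f\big(x^{(i)}\big),\qquad j=0,\dots,K-1 .$$
Its size satisfies $2^n\le N\le2^n\mathrm{poly}(n)$. Let $\beta=N^{-\delta/3}$.

**Indistinguishable instances** A *test* is a Boolean circuit on descriptions of instances, of size at most $N^{2-\delta}+2^n\mathrm{poly}(n)$. The second term is chosen large enough to compute $x_\Phi$ and compare two labels. Consider the finite game in which one player chooses a test $t$, the other chooses an unsatisfiable $\Phi_0$ and a satisfiable $\Phi_1$, and the payoff to the first player is $t(\Phi_0)-t(\Phi_1)$.

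Suppose the value exceeds $\beta$. Then some distribution over tests has acceptance probabilities that separate all unsatisfiable instances from all satisfiable ones by a gap of $\beta$. There are only $2^{\mathrm{poly}(n)}$ instances. By Hoeffding's inequality and a union bound, some list of $\mathrm{poly}(n)/\beta^2$ tests approximates all these probabilities within $\beta/3$. Thresholding their average decides satisfiability with a circuit of size $2^{(2-\delta/3)n}\mathrm{poly}(n)$.

The hypothesis rules this out for infinitely many $n$. For these $n$, the minimax theorem gives distributions $\mathcal D_{\rm unsat}$ and $\mathcal D_{\rm sat}$, supported on unsatisfiable and satisfiable instances respectively, such that every test satisfies
$$\mathbb E_{\mathcal D_{\rm unsat}}[t]-\mathbb E_{\mathcal D_{\rm sat}}[t]\le\beta. \tag{9}$$

**The task** Choose the label $j$ uniformly. Independently draw $\Phi_1,\dots,\Phi_j$ from $\mathcal D_{\rm sat}$ and $\Phi_{j+1},\dots,\Phi_{K-1}$ from $\mathcal D_{\rm unsat}$. The example is
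$$X_j=\big(x'_{\Phi_1},\dots,x'_{\Phi_j},\,x_{\Phi_{j+1}},\dots,x_{\Phi_{K-1}}\big).$$

**Part 1** For $j'\ne j$, the difference $F_j-F_{j'}$ is a nonempty sum of terms $-f(x^{(i)})$ with $i\le j$, or of terms $f(x^{(i)})$ with $i>j$. The backward pass treats the blocks separately, and Theorem 1 bounds each term below by $1/4$.

**Part 2** Define $\tilde X_j$ in the same way as $X_j$, but draw all instances from $\mathcal D_{\rm sat}$. Pass from $X_j$ to $\tilde X_j$ one block at a time. Once the other blocks and the coins of $\mathcal A$ are fixed, the event that $\mathcal A$ outputs $j$ is a test of the instance being changed. By (9),
$$\Pr[\mathcal A(X_j)=j]\le\Pr[\mathcal A(\tilde X_j)=j]+K\beta .$$

Now generate all the $\tilde X_j$ from the same instances. Their pairwise distances are $1+3\tau\le2\epsilon$, so any two of their $\epsilon$-balls meet. There is therefore at most one $j$ for which $h$ is identically $j$ on $\mathcal B_\epsilon(\tilde X_j)$. Definition 2 gives
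$$\sum_j\Pr[\mathcal A(\tilde X_j)=j]\le1+K\zeta .$$
The certified accuracy is at most $1/K+\zeta+K\beta$, and $K\beta\le N^{-\delta/4}$ for large $N$.

**Part 3** Every coordinate of every example lies in $\{0,\pm(1+3\tau),\pm5\}$, and these values are more than $1$ apart. Let $h$ round each coordinate to this set and then evaluate the network with $\mathrm{poly}(n)$ bits of precision. This precision suffices on the examples, because the depth and the bit lengths of the weights are $\mathrm{poly}(n)$ and the margins are at least $1/4$.

The classifier $h$ is constant on the ball of radius $1/2$ around each grid point. The circuit $\mathcal A$ outputs $h(x)$ on grid points and abstains elsewhere. Its size is $N\,\mathrm{poly}(n)=N^{1+o(1)}$. ∎

### C.3 Proof of Theorem 3

Given a CNF formula with $2n$ variables and $m=n^c$ clauses, let
$$\omega'=\omega-\delta/2,\qquad n_2=\Big\lfloor\frac{2n\omega'}{1+\omega'}\Big\rfloor,\qquad n_1=2n-n_2 .$$
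Then $n_1\ge n$, $n_2\le\omega'n_1$, and $(1+\omega')n_1\le2n+2$.

Apply B.4 with $\tau=1/4$. The network has size $N=\Theta(2^{n_1}m)$ and $O(\log N)$-bit weights. Since $\omega'<\omega$, the tolerance (7) is at least $N^{-\omega}$ for large $n$. Unsatisfiable formulas therefore give the first case of the theorem, and satisfiable formulas give the second.

An algorithm as in the statement would decide satisfiability in time
$$2^{(1+\omega'-\delta/2)n_1}\mathrm{poly}(n)\le2^{(2-\delta/2)n}\mathrm{poly}(n)$$
for every $c$, contradicting the hypothesis. ∎
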